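\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tol}{\mathrm{tol}}
\newcommand{\win}{\mathsf{win}}
\newcommand{\lose}{\mathsf{lose}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

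\title{\textbf{The Statistical Price of Misspecification in Reinforcement Learning with Linear Function Approximation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a linear model of the environment is only approximately correct, guarantees for reinforcement learning have two terms. One decays with the number of episodes $K$, and the other is proportional to the model error $\zeta$. For $\zeta$-approximate linear MDPs of dimension $d$, Jin, Yang, Wang and Jordan find a policy with error $d^{3/2}/\sqrt K+d\zeta$, up to horizon and logarithmic factors. The lower bounds known for this model either are tabular or use very many actions. With two actions, they leave open the rate $\sqrt{d/K}+\zeta$ that holds for contextual bandits.

We show that the two terms cannot be improved independently. With two actions, known rewards and horizon $O(\log d)$, every learner needs $\tilde\Omega(d+d^2\zeta^2)$ episodes to reach constant accuracy, and its regret is linear until then. We also prove a matching upper bound. Together, the bounds show that for a fixed number of actions, error $d^\alpha/\sqrt K+d^\beta\zeta$ with $\beta\ge0$ is attainable, up to horizon and logarithmic factors, if and only if $\alpha\ge1/2$ and $\alpha+\beta\ge1$.
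\end{abstract}

\section{Introduction}

Linear features let a reinforcement learning (RL) agent generalize across states that it has never visited. The features will not describe the environment exactly, so a useful theory must say what a small modeling error costs. Jin, Yang, Wang and Jordan \cite{jin} studied this for Markov decision processes (MDPs) whose rewards are within $\zeta$ of a $d$-dimensional linear model, and whose transitions are within $\zeta$ of one in total variation. Their algorithm has regret $\tilde O(\sqrt{d^3H^3T}+\zeta dHT)$ over $K$ episodes of length $H$, where $T=KH$. It therefore finds a policy whose error, ignoring $H$ and logarithms, is
\begin{equation}\label{eq:form}
d^{\alpha}/\sqrt K+d^{\beta}\zeta
\end{equation}
with $(\alpha,\beta)=(3/2,1)$.

The exponents were later lowered to $(1,1/2)$ \cite{zanette}. If the number of actions is unrestricted, each of these is optimal by itself \cite{zhou,lattimore,vanroy}. The hard instances, however, have either exponentially many actions or more actions than the learner has episodes. An algorithm that enumerates the actions, as that of \cite{jin} does, is meant for small action sets, and there much more seems possible. Two-armed contextual bandits admit the exponents $(1/2,0)$ \cite{foster}, and so do MDPs with aggregated states \cite{dong}. In both cases robustness is free. This leads to the following question:
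\begin{center}
\textbf{With few actions, does robustness to misspecification cost additional samples?}
\end{center}

We prove that it does, and we determine the cost. Our main result is a family of two-action, $\zeta$-approximate linear MDPs in which any learner needs $\Omega(d+d^2\zeta^2/\log^2d)$ episodes before it is likely to collect any reward. This forces $\alpha+\beta\ge1$, both in Eq.~\eqref{eq:form} and in regret bounds of the form $d^\alpha\sqrt T+d^\beta\zeta T$. In the other direction, we attain Eq.~\eqref{eq:form} at every point of the segment from $(1/2,1/2)$ to $(1,0)$. So a learner that may amplify $\zeta$ by $\sqrt d$ needs about $d$ episodes, and one that may not amplify it needs about $d^2$. A second lower bound shows that the conflict between the two terms outlasts any polynomial burn-in period.

\subsection{Related Work}

\paragraph{Exactly linear MDPs:} For large $K$ and unrestricted action sets, the minimax regret is $\tilde\Theta(d\sqrt{H^3K})$ \cite{zhou,he,agarwal}. The lower bound uses $2^{\Omega(d)}$ actions. With two actions, the tabular lower bound gives a sample complexity that is only linear in $d$.

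\paragraph{Lower bounds under misspecification:} Du et al.~\cite{du} used nearly orthogonal features to prove exponential lower bounds, and we borrow this device. Their MDPs have two actions, but their transitions are close to linear only entry by entry. As they point out, the result does not apply to the total variation condition of \cite{jin}. The bandit versions \cite{lattimore,vanroy} show that $\sqrt d$ amplification is unavoidable for a learner that cannot try most of the actions. For a bounded action set and total variation error, we know of no earlier lower bound that is superlinear in $d$.

\paragraph{Upper bounds under misspecification:} Vial et al.~\cite{vial} remove the need to know $\zeta$, and Zhang et al.~\cite{zhang} obtain constant regret under a gap condition. The closest upper bound is that of Amortila, Cao and Krishnamurthy \cite{amortila}. They avoid amplification in MDPs of bounded coverability \cite{xie} by adding a disagreement filter to the optimistic algorithm of \cite{golf}. The sample size scales with coverability times the logarithm of the size of the function class, which here is $Ad\cdot d$ for $A$ actions. We regard the corner $(1,0)$ as essentially theirs, and our planning subroutine is a variant of their method. Our lower bound shows that this corner is optimal, and our algorithm reaches the rest of the segment.

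\paragraph{Techniques:} Combination locks with hidden good and bad states appear in lower bounds for agnostic RL \cite{sekhari,jia}. There the observation space can be made so large that states do not repeat. Approximate linearity limits the number of good states in our locks, so we must control what repetitions reveal. Our comparison on forests is in the spirit of the analysis of sparse block models \cite{mns}. The second lower bound uses Paninski's instance for uniformity testing \cite{paninski}. A similar cost of testing many sources separately arises in noisy multi-distribution learning \cite{hanashiro}. The upper bound uses randomly perturbed regression targets \cite{osband}, and the principle that a long list of samples from one law contains a typical sample from a nearby law \cite{harsha}. It limits the number of rounds by smoothing, as in corrective boosting \cite{warmuth}.

\section{Preliminaries}

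An episodic MDP has a measurable state space $\cS$, a set $\cA$ of $A\ge2$ actions, a horizon $H$, transition kernels $\P_h$, and deterministic rewards $r_h$ with values in $[0,1]$. Every episode starts from a fixed state $x_1$. We write $z=(x,a)$ for an element of $\cZ=\cS\times\cA$, and $\P_hV(z)=\int V\dd\P_h(\cdot|z)$. Policies are Markov and may be randomized. For a policy $\pi$, let $V^\pi$ be its expected total reward and let $q_h^\pi$ be the law of the pair it visits at step $h$. Put $V^\star=\sup_\pi V^\pi$.

A learner chooses policies $\pi_1,\dots,\pi_K$ adaptively, runs each for one episode, and returns a policy $\hat\pi$. Its \emph{error} is $V^\star-V^{\hat\pi}$, and $\mathrm{Regret}(K)=\sum_{k=1}^K(V^\star-V^{\pi_k})$. Throughout, $\iota=\log(2dAHK)$.

\subsection{Approximately linear Markov decision processes}

Let $\|\cdot\|_{\rm TV}$ denote the total mass of the absolute value of a signed measure.

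\begin{assumption}[$\zeta$-approximate linear MDP \cite{jin}]\label{as}
Let $\zeta\in[0,1]$, and let $\phi:\cZ\to\R^d$ satisfy $\|\phi\|\le1$. For each $h$, there are $\theta_h\in\R^d$ and a vector $\mu_h$ of $d$ signed measures on $\cS$ such that
\[
\|\P_h(\cdot|z)-\la\phi(z),\mu_h(\cdot)\ra\|_{\rm TV}\le\zeta,\qquad |r_h(z)-\la\phi(z),\theta_h\ra|\le\zeta\qquad\text{for all }z\in\cZ.
\]
Moreover, $\|\theta_h\|\le\sqrt d$, and $\|\int f\dd\mu_h\|\le\sqrt d$ whenever $|f|\le1$.
\end{assumption}

The last condition is the normalization of \cite{jin} in the form in which their proofs use it. The learner knows $\phi$ and $\zeta$.

\begin{definition}\label{def}
Fix $A$. A pair $(\alpha,\beta)\in[0,\infty)^2$ is \emph{attainable} if there are a constant $C$ and a learner such that, for all $d,H,K,\zeta$ and every MDP with $A$ actions satisfying Assumption~\ref{as}, with probability at least $2/3$,
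\[
V^\star-V^{\hat\pi}\le C(H\iota)^C\big(d^\alpha/\sqrt K+d^\beta\zeta\big).
\]
\end{definition}

Small action sets help because a single measure then nearly dominates the visits of all policies.

\begin{proposition}\label{prop:cover}
Under Assumption~\ref{as}, for each $h$ there is a measure $\nu_h$ on $\cZ$ of mass at most $4Ad$ with the following property. For every policy $\pi$, the law $q_h^\pi$ is the sum of a nonnegative measure bounded by $\nu_h$ and a nonnegative measure of mass at most $\zeta$.
\end{proposition}

This is a robust form of the standard coverability bound for low-rank MDPs. Appendix~\ref{app:prop} contains the proof.

\section{Main Results}

We begin with the lower bound.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds for all $d\ge C$, $H\ge C\log d$ and $\zeta\in[0,1]$. There is a finite family of two-action MDPs that satisfy Assumption~\ref{as} and share their states, features and rewards, such that for every learner and every
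\[
K\le c\left(d+\frac{d^2\zeta^2}{\log^2d}\right),
\]
some member of the family makes each of the events $\mathrm{Regret}(K)\ge HK/4$ and $V^\star-V^{\hat\pi}\ge H/4$ have probability at least $0.9$.
\end{theorem}

In these instances the state space is finite, and the rewards are known and exactly linear. The approximation $\la\phi,\mu_h\ra$ is itself a probability kernel, so each instance lies within $\zeta$ of a true linear MDP with the same features. Duplicating an action extends the theorem to every $A\ge2$.

Theorem~\ref{thm:lower} concerns at most $d^2$ episodes. One might therefore hope that the rate $\sqrt{d/K}+\zeta$ sets in after a burn-in period. The next result excludes this.

\begin{theorem}\label{thm:lower2}
There are absolute constants $c,C>0$ such that the following holds. Let $d\ge C$, $H\ge C\log d$ and $0<\zeta\le\Delta\le\min\{1,c\zeta\sqrt{d/\log d}\}$. For every learner and every
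\[
K\le\frac{c\,d^{3/2}\zeta}{\Delta^3\sqrt{\log d}},
\]
there is a two-action MDP satisfying Assumption~\ref{as} in which each of the events $\mathrm{Regret}(K)\ge\Delta HK/8$ and $V^\star-V^{\hat\pi}\ge\Delta H/8$ has probability at least $0.9$.
\end{theorem}

Suppose that $\beta<1/2$, and that the guarantee of Definition~\ref{def} is required only once $K$ exceeds some polynomial in $d$ and $H$. Take $\Delta=d^{-M}$ with $M$ large, $\zeta=\Delta d^{-\beta-t}$ with $t>0$ small, and the largest $K$ that Theorem~\ref{thm:lower2} allows. The theorem then gives $2\alpha+\beta\ge3/2$. In particular, a learner that does not amplify $\zeta$ has $\alpha\ge3/4$ even after the burn-in.

\subsection{A matching upper bound}

In the following theorem, the user chooses the amplification factor $\kappa$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds under Assumption~\ref{as}. For every $\kappa\in[1,\sqrt d]$ and $K\ge1$, Algorithm~\ref{alg} uses at most $K$ episodes and, with probability at least $2/3$, returns a policy with
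\[
V^\star-V^{\hat\pi}\le C(H\iota)^C\left(\frac d\kappa\sqrt{\frac AK}+\kappa\zeta\right).
\]
\end{theorem}

The algorithm is stated in Appendix~\ref{app:upper}. Optimizing $\kappa$ shows that error $\varepsilon\ge\mathrm{poly}(H,\iota)\,\zeta$ is reached after
\begin{equation}\label{eq:samples}
\mathrm{poly}(H,\iota)\cdot A\left(\frac d{\varepsilon^2}+\frac{d^2\zeta^2}{\varepsilon^4}\right)
\end{equation}
episodes. Let $A$ and $\varepsilon$ be constant, let $C\log d\le H\le\mathrm{polylog}(d)$, and let $\zeta$ be below a suitable inverse polylogarithm of $d$. Then the minimax sample complexity is $\tilde\Theta(d+d^2\zeta^2)$. We also obtain the complete answer for the exponents.

\begin{corollary}\label{cor}
For every fixed $A\ge2$, a pair $(\alpha,\beta)\in[0,\infty)^2$ is attainable if and only if $\alpha\ge1/2$ and $\alpha+\beta\ge1$. The same conditions are necessary for a regret bound $\mathrm{poly}(H,\iota)(d^\alpha\sqrt T+d^\beta\zeta T)$.
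\end{corollary}

\begin{proof}
For sufficiency, take $\kappa=d^{\min\{\beta,1/2\}}$ in Theorem~\ref{thm:upper}.

For necessity, apply Theorem~\ref{thm:lower} with $H=\lceil C\log d\rceil$ and the largest allowed $K$, and let $d\to\infty$. Then $H\iota$ is polylogarithmic in $d$. If $\alpha<1/2$, take $\zeta=0$. If $\alpha\ge1/2$ and $\alpha+\beta<1$, take $\zeta=d^{-\beta-t}$ with $t=(1-\alpha-\beta)/2$. In both cases $d^\alpha/\sqrt K+d^\beta\zeta\le d^{-\Omega(1)}$. The promised error, or regret per episode, thus tends to zero, which contradicts the theorem.
\end{proof}

\section{Mechanisms}

This section explains informally where the product $d\cdot d\zeta^2$ comes from, ignoring $H$ and logarithms. The proofs are in Appendices~\ref{app:lower} and~\ref{app:upper}.

\paragraph{Step 1: Hide $m=d\zeta^2$ special pairs in one of $d$ places.} Give each state-action pair a random unit vector $\psi(z)$. If $G$ is a set of $m$ pairs and $w=\sum_{z\in G}\psi(z)$, then $\la\psi(z),w\ra$ equals the indicator of $G$ up to $\sqrt{m/d}=\zeta$. We may therefore change the transitions of about $d\zeta^2$ pairs at each step without violating Assumption~\ref{as}. A binary tree leads to about $d$ disjoint regions, and we change only one of them. In an exactly linear MDP, the change would leave a trace of size $\zeta$ in all the other regions, and the learner could pool these traces. Misspecification erases them, so each region must be inspected separately.

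\paragraph{Step 2: Make each inspection cost $m$ episodes.} Suppose that the special pairs led directly to reward. Then about $\sqrt m$ visits would reveal them, since repeated states would give consistent outcomes. This yields only Theorem~\ref{thm:lower2}. To go further, we make each region a lock with $\log_2 d$ levels. Each level is split into $m$ blocks, and each block has its own secret key. A correct action in a good state leads to a good state of the next level, and all other pairs lead to bad states. The fraction of good states halves at each level, which exactly matches the chance that a learner ignorant of the keys remains in a good state.

As a result, the likelihood ratio of one transition averages to one over \emph{either} of the two keys that it involves. View the observed transitions as edges between blocks. While they form a forest, they carry no evidence that the lock is active, even if many states have repeated. Cycles take about $m$ visits to appear.

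\paragraph{Step 3: Show that nothing more can be hidden.} Misspecification shifts $n$ regression targets by a vector of squared length at most $n\zeta^2$. Among $e^{O(m)}$ Gaussian perturbations with variance $n\zeta^2/m$, one turns this shift into what looks like centered noise. Its effect on a typical prediction is then $\zeta\sqrt{d/m}$, where the worst case is $\zeta\sqrt d$. By Proposition~\ref{prop:cover}, finding a good perturbation costs about $Ad\cdot m$ episodes. The choice $m=d/\kappa^2$ gives Theorem~\ref{thm:upper}.

The regression data must also cover the reachable features. Covering one direction at a time would repeat the search $d$ times. We instead plan with a power mean in place of the maximum over actions. Each round then removes a $1/\mathrm{poly}(H,\log A)$ fraction of the remaining uncertainty, so the number of rounds is only logarithmic in $d$.

\section{Conclusion}

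For a fixed number of actions, we have determined how far the two powers of $d$ in the sample complexity guarantee of \cite{jin} can be lowered. Every factor removed from the amplification below $\sqrt d$ reappears in the statistical term. Several questions remain.

\paragraph{On regret and computation.} The lower bounds apply to both regret and final error. The upper bound concerns only final error, and its algorithm searches an exponentially long list. We do not know whether the whole segment is attainable for regret, or in polynomial time.

\paragraph{On the other parameters.} We have not optimized the powers of $H$, and our lower bounds do not grow with $A$. For small $\varepsilon$ and fixed $A$, there is also a gap between the bound $d^{3/2}\zeta/\varepsilon^3$ of Theorem~\ref{thm:lower2} and the term $d^2\zeta^2/\varepsilon^4$ in Eq.~\eqref{eq:samples}. Closing it would determine the exponents that are attainable after a burn-in period.

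\appendix

\section{Properties of Approximately Linear MDPs}\label{app:prop}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
For $h=1$, take $\delta_{x_1}$ times counting measure on $\cA$. Now let $h>1$. Let $d'\le d$ be the dimension of the span of the features. Choose $z_1,\dots,z_{d'}$ whose features have, within this span, absolute determinant at least half the supremum (a barycentric spanner \cite{awerbuch}). By Cramer's rule, every $\phi(z)$ is a combination of the $\phi(z_i)$ with coefficients in $[-2,2]$.

The measure $\nu=2\sum_i|\la\phi(z_i),\mu_{h-1}\ra|$ has mass at most $2d(1+\zeta)\le4d$. It satisfies $\P_{h-1}(E|z)\le\nu(E)+\zeta$ for all $z$ and all measurable $E$. Averaging over $z$ gives the same bound for the law $\varrho$ of the state at step $h$ under any policy. Thus $\varrho=\min\{\varrho,\nu\}+(\varrho-\nu)_+$, and the second part has mass at most $\zeta$. Take $\nu_h$ to be $\nu$ times counting measure on $\cA$.
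\end{proof}

The next lemma is the potential argument of \cite{xie}, with the undominated mass set aside.

\begin{lemma}\label{lem:potential}
Suppose Assumption~\ref{as} holds. Fix $h$, policies $\pi_1,\dots,\pi_n$ and functions $g_k:\cZ\to[0,H]$ such that $\sum_{j<k}\int g_k^2\dd q_h^{\pi_j}\le G$ for all $k\le n$. Then
\[
\sum_{k=1}^n\int g_k\dd q_h^{\pi_k}\le nH\zeta+8AdH+\sqrt{8AdnG\log n}.
\]
\end{lemma}

\begin{proof}
Decompose each $q_h^{\pi_k}$ as in Proposition~\ref{prop:cover}. The parts of mass at most $\zeta$ contribute at most $nH\zeta$. Let $f_k\in[0,1]$ be the density of the other part with respect to $\nu_h$, and let $S_k=\sum_{j<k}f_j$. Pointwise,
\[
\sum_kf_k\one\{S_k<1\}\le2,\qquad \sum_{k:S_k\ge1}\frac{f_k^2}{S_k}\le\sum_{k:S_k\ge1}2\log\frac{S_{k+1}}{S_k}\le2\log n.
\]
So the terms with $S_k<1$ contribute at most $2H\cdot4Ad$. Since $\int g_k^2S_k\dd\nu_h\le G$, the Cauchy--Schwarz inequality bounds the remaining terms by $\sqrt{nG}\cdot\sqrt{4Ad\cdot2\log n}$.
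\end{proof}

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:lower2}}\label{app:lower}

The two proofs use the same skeleton. We first describe it and verify Assumption~\ref{as}, and then specialize it to each theorem.

\paragraph{Notation:} Let $W=2^D$ be the largest power of two not exceeding $d/8$, and let $U=\{0,\dots,W-1\}$. The skeleton has parameters $1\le L\le\lceil\log_2d\rceil$ and $\Delta\in[\zeta,1]$. Put
\begin{equation}\label{eq:m}
m=\left\lfloor\frac{d\zeta^2}{300\Delta^2\log d}\right\rfloor\le\frac d{300},
\end{equation}
and suppose for now that $m\ge1$. We take $C$ large enough that $H\ge2(D+L)$. The actions are $0$ and $1$. For a binary string $s$, we write $sa$ for $s$ followed by $a$, and $s^-$ for $s$ without its last bit.

\paragraph{States and features:} There are routing states $t_v$ for $v\in U$, with $x_1=t_0$, and two states $\win$ and $\lose$. For $u\in U$ and $\ell\in[L]$, level $\ell$ of lock $u$ is
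\[
\cS_{u,\ell}=\{(u,\ell,j,s):j\in[m],\ s\in\{0,1\}^{\ell-1}\}.
\]
We call $j$ the \emph{block} of the state. Each pair $z$ has a label $u(z)\in U$. The label of $(t_v,a)$ is $2v+a$ modulo $W$. Pairs in lock $u$ have label $u$, pairs at $\win$ have label $1$, and pairs at $\lose$ have label $0$. The features are
\[
\phi(z)=(e_{u(z)},\psi(z))/\sqrt2,
\]
where $e_u$ is a standard basis vector of $\R^W$ and $\psi(z)\in\R^{d-W}$ is a unit vector chosen below.

\paragraph{Dynamics:} At steps $h<D$, the pair $z$ leads to $t_{u(z)}$. At step $D$, it leads to a uniform state of $\cS_{u(z),1}$. Thus the first $D$ actions select a lock. There is no reward up to step $D+L$. At later steps, pairs with label $1$ earn reward $1$ and lead to $\win$, while all other pairs earn $0$ and lead to $\lose$.

The remaining steps depend on a hidden parameter $(u^\star,y)$. It consists of an \emph{active} lock $u^\star\in U$ and keys $y_{\ell,j}\in\{0,1\}^\ell$ for $\ell\in[L]$ and $j\in[m]$. Let
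\[
G_\ell=\{((u^\star,\ell,j,s),a):sa=y_{\ell,j}\},\qquad\text{so that }|G_\ell|=m.
\]
The transition kernel at step $D+\ell$ will have the form
\begin{equation}\label{eq:kernel}
\P_{D+\ell}(\cdot|z)=\lambda_{u(z)}+\Delta\one\{z\in G_\ell\}(\lambda_+-\lambda_-)\qquad\text{for all }z\in\cZ.
\end{equation}
Here $\lambda_u$ and $\lambda_\pm$ are probability measures that may depend on $\ell$ and on the hidden parameter.

\begin{lemma}[Approximate linearity]\label{lem:features}
There is one choice of $\psi$ such that, for at least $99\%$ of the hidden parameters, every MDP of the above form satisfies Assumption~\ref{as}. Its rewards are exactly linear, and $\la\phi,\mu_h\ra$ is a probability kernel.
\end{lemma}

We call these hidden parameters \emph{admissible}.

\begin{proof}
Let $d_0=d-W\ge7d/8$. Draw the $\psi(z)$ independently and uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$. Fix a hidden parameter, and let $w_\ell=\sum_{z\in G_\ell}\psi(z)$. Given $\psi(z)$, the quantity $\la\psi(z),w_\ell\ra-\one\{z\in G_\ell\}$ is a sum of at most $md_0$ independent signs, each multiplied by $1/d_0$. By Hoeffding's inequality and Eq.~\eqref{eq:m}, the bound
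\begin{equation}\label{eq:jl}
|\la\psi(z),w_\ell\ra-\one\{z\in G_\ell\}|\le\zeta/(4\Delta)
\end{equation}
fails with probability at most $2\exp(-\zeta^2d_0/(32\Delta^2m))\le2d^{-8}$. There are at most $d^3$ pairs and at most $d$ levels. By averaging, some $\psi$ satisfies Eq.~\eqref{eq:jl} for all $z$ and $\ell$, for at least $99\%$ of the hidden parameters.

Fix such a parameter. At step $D+\ell$, define
\[
\tilde\P(\cdot|z)=(1-\zeta/2)\big[\lambda_{u(z)}+\Delta\la\psi(z),w_\ell\ra(\lambda_+-\lambda_-)\big]+(\zeta/4)(\lambda_++\lambda_-).
\]
By Eq.~\eqref{eq:jl}, this is $(1-\zeta/2)\P_{D+\ell}(\cdot|z)$ plus a nonnegative measure of mass $\zeta/2$. It is therefore a probability measure within $\zeta$ of $\P_{D+\ell}(\cdot|z)$.

We can write $\tilde\P(\cdot|z)=\la\phi(z),\mu\ra$. Each of the first $W$ coordinates of $\mu$ is $\sqrt2$ times a probability measure, and the other coordinates form the vector $\sqrt2(1-\zeta/2)\Delta w_\ell(\lambda_+-\lambda_-)$. Summing Eq.~\eqref{eq:jl} over $G_\ell$ gives $\|w_\ell\|^2\le5m/4$. Hence $\|\int f\dd\mu\|^2\le2W+10m\le d$ whenever $|f|\le1$.

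The other transitions and all the rewards depend only on the label. They are exactly linear, with squared norms at most $2W\le d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Take $\Delta=1$, $L=\lceil\log_2d\rceil$ and $n=\lfloor m/(10L)\rfloor$. Assume first that $n\ge1$. The case $n=0$ is treated at the end.

Call a state $(u^\star,\ell,j,s)$ \emph{good} if $s=y_{\ell,j}^-$. In Eq.~\eqref{eq:kernel} we set $\lambda_{u^\star}=\lambda_-$ and choose the other measures as follows.
\begin{itemize}
\item If $\ell<L$, then $\lambda_+$ is uniform on the good states of $\cS_{u^\star,\ell+1}$, and $\lambda_-$ is uniform on its other states. For $u\ne u^\star$, the measure $\lambda_u$ is uniform on $\cS_{u,\ell+1}$.
\item If $\ell=L$, then $\lambda_+=\delta_\win$, and all the other measures equal $\delta_\lose$.
\end{itemize}
Every state of $\cS_{u^\star,1}$ is good. A policy that selects lock $u^\star$ and always plays the last bit of the current key wins with certainty. Thus $V^\star=H-D-L\ge H/2$.

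Fix a learner. Let it play $K+1$ episodes, using $\hat\pi$ in the last one. Write $P_{u,y}$ for the law of the transcript under the hidden parameter $(u,y)$. Write $P_0$ for its law when no lock is active, so that all transitions within locks are uniform and every episode is lost.

A visit to lock $u$ passes through blocks $j_1,\dots,j_L$. We record it as the path $(1,j_1),\dots,(L,j_L)$ on the vertex set $[L]\times[m]$. Let $\mathcal E_u$ be the event that lock $u$ is visited at most $n$ times and that the union of the recorded paths is a forest. Parallel edges count as a cycle.

\begin{lemma}[Forests reveal nothing]\label{lem:forest}
Let $y$ be uniform. Every transcript $\tau\in\mathcal E_u$ with $P_0(\tau)>0$ satisfies $\E_yP_{u,y}(\tau)\ge(1-n2^{-L})P_0(\tau)$.
\end{lemma}

\begin{proof}
Consider an edge $e$ produced by a transition from $((u,\ell,j,s),a)$ to $(u,\ell+1,j',s')$. Let $I=\one\{y_{\ell,j}=sa\}$ and $I'=\one\{y_{\ell+1,j'}^-=s'\}$. The probability of this transition in the active lock, divided by its probability $1/(m2^\ell)$ in an inactive lock, is
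\[
F_e=2^\ell II'+\frac{2^\ell}{2^\ell-1}(1-I)(1-I').
\]
Both $I$ and $I'$ have mean $2^{-\ell}$. Hence $F_e$ averages to one over the key at either endpoint, whatever the key at the other endpoint may be.

The keys at different vertices are independent. Root each tree of the forest at any vertex, and average out the keys of non-root leaves one at a time. This shows that, for every vertex $v$,
\begin{equation}\label{eq:peel}
\E_y\Big[\prod_eF_e\,\Big|\,y_v\Big]=1.
\end{equation}

Suppose that the $i$th visit ends at vertex $v_i$, with string $s_i$ and action $a_i$. This visit is lost in $\tau$, which is possible in the active lock exactly when $y_{v_i}\ne s_ia_i$. The learner's choices and all other transitions contribute the same factors under both laws. Therefore
\[
\frac{P_{u,y}(\tau)}{P_0(\tau)}=\prod_eF_e\prod_i\one\{y_{v_i}\ne s_ia_i\}\ge\prod_eF_e\cdot\Big(1-\sum_i\one\{y_{v_i}=s_ia_i\}\Big).
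\]
By Eq.~\eqref{eq:peel}, the right side has expectation at least $1-n2^{-L}$.
\end{proof}

\begin{lemma}[Cycles are rare]\label{lem:cycles}
If $K+1\le Wn/100$, then $W^{-1}\sum_uP_0(\mathcal E_u)\ge1-1/100-1/90$.
\end{lemma}

\begin{proof}
In any transcript, at most $W/100$ locks are visited more than $n$ times. Under $P_0$, the blocks seen in a given lock are independent and uniform regardless of the actions. We may therefore draw its first $n$ paths in advance.

Form the bipartite incidence graph between these paths and the vertices. If it is acyclic, the paths can be ordered so that each meets the union of the earlier ones in at most one vertex. Their union is then a forest.

A cycle of the incidence graph consists of $k\ge2$ distinct paths and $k$ distinct vertices, with each path containing two prescribed vertices. There are at most $n^k(Lm)^k$ choices, and each occurs with probability at most $m^{-2k}$. So a cycle exists with probability at most $\sum_{k\ge2}(nL/m)^k\le\sum_{k\ge2}10^{-k}=1/90$.
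\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $n\ge1$, then $Wn=\Omega(d+d^2\zeta^2/\log^2d)$. Hence $K+1\le Wn/100$ when $c$ is small enough. Also $n2^{-L}\le m/d\le1/300$. By Lemmas~\ref{lem:forest} and~\ref{lem:cycles}, for a uniform hidden parameter, all $K+1$ episodes are lost with probability at least
\[
(1-1/300)(1-1/100-1/90)\ge0.975.
\]
By Lemma~\ref{lem:features}, there is an admissible parameter for which the probability of ever winning is at most $0.025/0.99\le0.03$.

If $n=0$, then $d^2\zeta^2/\log^2d=O(d)$, so we may assume $K+1\le W/100$. In this case delete the locks and take $\psi=0$. At step $D$, send label $u^\star$ to $\win$ and all other labels to $\lose$. These MDPs are exactly linear and have $V^\star\ge H/2$. The observations before the first win do not depend on $u^\star$. So for some $u^\star$, the probability of ever winning is at most $(K+1)/W\le0.03$.

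In both cases, $\E\sum_{k\le K}V^{\pi_k}\le0.03KV^\star$ and $\E V^{\hat\pi}\le0.03V^\star$. By Markov's inequality, each of the bounds $\sum_kV^{\pi_k}\le KV^\star/2$ and $V^{\hat\pi}\le V^\star/2$ holds with probability at least $0.94$. Since $V^\star\ge H/2$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower2}}

Take $L=1$, so that each key is a single bit $y_j$. In Eq.~\eqref{eq:kernel}, let $\lambda_+=\delta_\win$ and $\lambda_-=\delta_\lose$. Let $\lambda_u$ be supported on $\{\win,\lose\}$, giving $\win$ probability $1/2$ if $u\ne u^\star$ and $(1-\Delta)/2$ if $u=u^\star$. In block $j$ of the active lock, action $y_j$ then wins with probability $(1+\Delta)/2$. A policy that enters the active lock with probability $q$ has error at least
\begin{equation}\label{eq:gap}
(1-q)(\Delta/2)(H-D-1)\ge(1-q)\Delta H/4.
\end{equation}
Let $n=\lfloor\sqrt m/(100\Delta^2)\rfloor$. For $c$ small enough, the hypotheses give $m\ge10^4$, $n\ge1$ and $K\le Wn/100$.

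For a visit to block $j$ with action $a$, let $o=a$ if the episode is won and $o=1-a$ otherwise. Regardless of $a$, the bit $o$ is uniform in an inactive lock, and equals $y_j$ with probability $(1+\Delta)/2$ in the active lock. The pairs $(j,o)$ of each lock can thus be drawn in advance.

Compare the law of the first $n$ pairs of an active lock, averaged over $y$, with the uniform law. With $y'$ an independent copy of $y$, their $\chi^2$-divergence is
\[
\E_{y,y'}\Big(1+\frac{\Delta^2}m\sum_{j=1}^m(-1)^{y_j+y'_j}\Big)^n-1\le\exp\Big(\frac{n^2\Delta^4}{2m}\Big)-1\le10^{-4}.
\]
So the two probabilities of any event differ by at most $1/200$.

Again append an episode played with $\hat\pi$. Let $\mathcal B_u$ be the event that lock $u$ is visited more than $100K/W$ times in the first $K$ episodes, or is visited in the last episode. Since $100K/W\le n$, this event is determined by the first $n$ pairs of lock $u$, the pairs of the other locks, and the learner's randomness.

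When no lock is active, the average of $\Pr(\mathcal B_u)$ over $u$ is at most $1/100+1/W$. For large $d$ and a uniform hidden parameter, it follows that $\Pr(\mathcal B_{u^\star})\le0.02$. Hence $\Pr(\mathcal B_{u^\star})\le0.021$ for some admissible parameter.

For this parameter, let $q_k$ be the probability that $\pi_k$ enters the active lock, and define $\hat q$ likewise for $\hat\pi$. Both $K^{-1}\sum_kq_k$ and $\hat q$ have expectation at most $100/W+0.021\le0.03$. Each is therefore at most $1/2$ with probability at least $0.94$. Eq.~\eqref{eq:gap} completes the proof. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We first define a smoothed planning problem and state the algorithm. Three lemmas then show that good plans reduce uncertainty, that a short list of value functions is nearly closed under Bellman backups, and that the list can be searched with few episodes.

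\paragraph{Notation:} Let $H_h=H-h+1$ and $\|v\|_B=\sqrt{v^\top Bv}$. The parameters are
\begin{gather*}
p=\lceil H\log_2A\rceil,\quad \eta=\frac1{4H^2p},\quad \gamma=\frac\eta{64H},\quad R=\Big\lceil\frac\iota{16\gamma}\Big\rceil,\quad \delta=\frac1{100(R+1)},\quad n=\Big\lfloor\frac K{3HR^2}\Big\rfloor,\\
m=d/\kappa^2,\qquad N=\lceil(8He^m/\delta)^2\rceil,\qquad \cL=\log(2nHN^{H+1}/\delta),\qquad \Gamma=65H^2\cL,\\
\sigma=H\zeta\sqrt{Rn/m},\qquad \chi=\big(H+H\sqrt{\cL+H\iota}+2\sigma\sqrt{H\iota}\big)/\gamma.
\end{gather*}
We write $\lesssim$ for an inequality up to a factor $C(H\iota)^C$ with $C$ absolute. Thus $1/\gamma$, $R$ and $1/\delta$ are all $\lesssim1$. If $n<Ad$, then $K\lesssim Ad$, and every policy satisfies the bound of the theorem. We therefore assume $n\ge Ad$, in which case $K\lesssim n$.

\paragraph{Strategies:} A \emph{strategy} $\omega$ assigns to each $(h,x)$ a vector $\omega_h(x)\in\R_+^A$ whose entries sum to at most one. Giving the missing mass to a fixed action turns it into a policy $\bar\omega$.

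For $v\in\R_+^A$, let $M_p(v)=(A^{-1}\sum_av_a^p)^{1/p}$. A strategy is \emph{soft} if $\la\omega_h(x),v\ra\le M_p(v)$ for all $h$, $x$ and $v\in\R_+^A$. By H\"older's inequality, the vector with entries $A^{-1}(v_a/M_p(v))^{p-1}$ meets this constraint, with equality at $v$. For $v=0$ we use the uniform vector.

A \emph{bonus} is a sequence $b$ of functions $b_h:\cZ\to[0,1]$. Consider running $\omega$, killing the process with the missing probability when an action is chosen, and killing it with probability $b_h(z_h)$ after step $h$. For $f=(f_h)$, let $J_b(\omega,f)$ be the expected sum of $f_h(z_h)$ over the steps that are played. If $f\ge0$, then $J_b(\omega,f)\le\sum_h\int f_h\dd q_h^{\bar\omega}$.

We plan in two modes. In mode $s=0$, only soft strategies are allowed and $M=M_p$. In mode $s=1$, all strategies are allowed and $M$ is the maximum. Put
\[
\rho_h=H_hb_h+s(1-b_h)r_h,\qquad \T_hV=\rho_h+(1-b_h)\P_hV.
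\]
If $V_{H+1}=0$ and $V_h(x)\ge\la\omega_h(x),Q_h(x,\cdot)\ra$ for all $h$ and $x$, then telescoping gives
\begin{equation}\label{eq:telescope}
V_1(x_1)\ge J_b(\omega,\rho)+J_b\big(\omega,(Q_h-\T_hV_{h+1})_h\big).
\end{equation}
Equality holds if it holds in the hypothesis.

For $f\ge0$, let $\Psi_b(f)$ be the supremum of $J_b(\omega,f)$ over soft strategies. It equals $V_1(x_1)$ in the recursion $Q_h=f_h+(1-b_h)\P_hV_{h+1}$, $V_h(x)=M_p(Q_h(x,\cdot))$. Our measure of uncertainty is the optimal value in mode $0$:
\[
\Phi(b)=\Psi_b\big((H_hb_h)_h\big)\le H.
\]
For any strategy $\omega$, the strategy $A^{-1/p}\omega$ is soft. Since $A^{-H/p}\ge1/2$,
\begin{equation}\label{eq:soft}
J_b(\omega,b)\le J_b\big(\omega,(H_hb_h)_h\big)\le2\Phi(b).
\end{equation}

\paragraph{The subroutine $\textsc{Plan}(b,s,\cD)$:} For each $h$, the input contains a set $\cD_h$ of step-$h$ transitions $(z_\tau,r_\tau,x'_\tau)$. Let $\Lambda(\cD_h)=I/d+\sum_\tau\phi(z_\tau)\phi(z_\tau)^\top$. Draw independent vectors $\xi^{h,i}\sim\mathcal N(0,\sigma^2I)$ for $i\in[N]$, and define
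\[
\hat\T_h^iV=H_hb_h+(1-b_h)\Big[\phi^\top\Lambda(\cD_h)^{-1}\sum_\tau\phi(z_\tau)\big(sr_\tau+V(x'_\tau)+\xi^{h,i}_\tau\big)\Big]_{[0,H_h]},
\]
where the bracket denotes clipping. Each sequence $(i_1,\dots,i_H)\in[N]^H$ defines a \emph{candidate} through $V_{H+1}=0$, $Q_h=\hat\T_h^{i_h}V_{h+1}$ and $V_h(x)=M(Q_h(x,\cdot))$.

Let $\tol_h=\gamma b_h+H\zeta$. For a candidate, a step $h$ and an index $i\in[N]$, define the test function
\[
g=(Q_h-\hat\T_h^iV_{h+1}-2\tol_h)_+.
\]
The \emph{score} of a step-$h$ transition $(z,r,x')$ on this test is
\[
Y=g(z)\Big[Q_h(z)-H_hb_h(z)-(1-b_h(z))\big(sr+V_{h+1}(x')\big)-\tol_h(z)-g(z)/2\Big].
\]

The subroutine plays $n$ new episodes. A candidate \emph{survives} at episode $k$ if, for each $(h,i)$, its total score over the previous $k-1$ of these episodes is at most $\Gamma$. The subroutine picks a survivor $(Q^k,V^k)$ with the largest $V_1(x_1)$, or any candidate if none survives. It takes the allowed strategy $\omega^k$ described above with $\la\omega_h^k(x),Q_h^k(x,\cdot)\ra=V_h^k(x)$, which in mode $1$ is the greedy policy. It then plays $\pi_k=\bar\omega^k$. The output is $(\omega^1,\dots,\omega^n)$.

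\begin{algorithm}[h]
\caption{Soft exploration with lists of perturbed regressions}\label{alg}
\begin{algorithmic}[1]
\State Set $b^1\equiv1$. Throughout, $\cD_h^t$ denotes $\bigcup_{t'<t}\cD_h^{t',t}$.
\For{round $t=1,\dots,R$}
\State $(\omega^1,\dots,\omega^n)\gets\textsc{Plan}(b^t,0,\cD^t)$.
\For{$h\in[H]$ and $t'=t+1,\dots,R+1$}
\State Play $n$ episodes, each using $\bar\omega^k$ for an independent uniform $k\in[n]$.
\State Store only their step-$h$ transitions, as $\cD_h^{t,t'}$.
\EndFor
\State $b_h^{t+1}\gets\min\big\{b_h^t,\ \chi\max_{t'>t}\|\phi\|_{\Lambda(\cD_h^{t,t'})^{-1}}\big\}$ for each $h$.
\EndFor
\State \Return a uniformly random policy from the output of $\textsc{Plan}(b^{R+1},1,\cD^{R+1})$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} uses at most $(R+1)n+HR^2n\le K$ episodes. Every call to \textsc{Plan} has two properties.
\begin{itemize}
\item[(P1)] $b_h\ge\min\{1,\chi\|\phi\|_{\Lambda(\cD_h)^{-1}}\}$ and $|\cD_h|\le Rn$. The first bound holds because $\Lambda(\cD_h^t)\succeq\Lambda(\cD_h^{t',t})$ for $t'<t$.
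\item[(P2)] Given $b$ and all the pairs $z_\tau$ in the input, the next states in $\cD_1,\dots,\cD_H$ are independent, with laws $\P_h(\cdot|z_\tau)$. Indeed, each comes from its own episode and is not examined before this call.
\end{itemize}

\begin{lemma}[Progress]\label{lem:progress}
Let $b'\le b$ be bonuses, let $\rho_h=H_hb_h$, and let $\varepsilon\ge0$. Suppose that the soft strategies $\omega^1,\dots,\omega^n$ satisfy $n^{-1}\sum_kJ_b(\omega^k,\rho)\ge\Phi(b)-\varepsilon$. Then
\[
\Phi(b')\le\Big(1-\frac\eta{2H}\Big)\Phi(b)+2\varepsilon+\frac1n\sum_kJ_b(\omega^k,b').
\]
\end{lemma}

\begin{proof}
Let $f=b-b'$, so that $0\le f\le\rho$. The values $V'$ in the recursion for $\Phi(b')$ satisfy $V'_{h+1}\le H_h-1$. Hence
\[
H_hb'_h+(1-b'_h)\P_hV'_{h+1}\le\rho_h-f_h+(1-b_h)\P_hV'_{h+1}.
\]
By induction and monotonicity,
\begin{equation}\label{eq:p1}
\Phi(b')\le\Psi_b(\rho-f)\le\Psi_b(\rho-\eta f).
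\end{equation}

Next, let $(Q,V)$ and $(Q^\pm,V^\pm)$ solve the recursions for $\Psi_b(\rho)$ and $\Psi_b(\rho\pm\eta f)$. Monotonicity and homogeneity give $(1-\eta)Q\le Q^-\le Q^+\le(1+\eta)Q$. So, with $\bar Q=(Q^++Q^-)/2$, we can write $Q^\pm=(1\pm\vartheta)\bar Q$ pointwise, where $0\le\vartheta\le\eta$. Since $(1+\vartheta)^p+(1-\vartheta)^p\le2\cosh(p\eta)\le2e^{p^2\eta^2/2}$,
\[
\frac{V_h^++V_h^-}2\le\Big(\frac{(V_h^+)^p+(V_h^-)^p}2\Big)^{1/p}\le e^{p\eta^2/2}M_p(\bar Q_h).
\]
Also $\bar Q_h=\rho_h+(1-b_h)\P_h(V_{h+1}^++V_{h+1}^-)/2$. Backward induction gives $(V_h^++V_h^-)/2\le e^{H_hp\eta^2/2}V_h$. As $Hp\eta^2=\eta/(4H)$, this yields
\begin{equation}\label{eq:p2}
\Psi_b(\rho-\eta f)+\Psi_b(\rho+\eta f)\le\Big(2+\frac\eta{2H}\Big)\Phi(b).
\end{equation}

Finally, $\rho+\eta f\ge(1+\eta/H)\rho-b'$. Evaluating at the $\omega^k$ and averaging gives
\begin{equation}\label{eq:p3}
\Psi_b(\rho+\eta f)\ge(1+\eta/H)(\Phi(b)-\varepsilon)-\frac1n\sum_kJ_b(\omega^k,b').
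\end{equation}
Subtract Eq.~\eqref{eq:p3} from Eq.~\eqref{eq:p2} and apply Eq.~\eqref{eq:p1}.
\end{proof}

\begin{lemma}[Approximate closure]\label{lem:closure}
In each call to \textsc{Plan}, the following holds with probability at least $1-\delta$. For every $h$, and every function $V$ that occurs as $V_{h+1}$ in a candidate, there are an index $i(h,V)\in[N]$ and a set $X_{h,V}\subseteq\cZ$ such that
\[
\sup_\pi q_h^\pi(X_{h,V})\le1/n,\qquad |\hat\T_h^{i(h,V)}V-\T_hV|\le\tol_h\ \text{ outside }X_{h,V}.
\]
\end{lemma}

\begin{proof}
Fix $h$. Condition on $b$, on all the pairs $z_\tau$, and on the data and perturbations of the steps after $h$. This fixes the at most $N^H$ functions $V$. Consider one of them, and write $\Lambda=\Lambda(\cD_h)$.

Let $y=sr_h+\P_hV$ and $w=s\theta_h+\int V\dd\mu_h$. Since $0\le V\le H-1$, we have $\|w\|\le H\sqrt d$ and $|y-\phi^\top w|\le H\zeta$. Define
\[
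e_\tau=y(z_\tau)-\phi(z_\tau)^\top w,\qquad \epsilon_\tau=V(x'_\tau)-\P_hV(z_\tau),\qquad v_\tau(z)=\phi(z)^\top\Lambda^{-1}\phi(z_\tau).
\]
Then $\|v(z)\|\le\|\phi(z)\|_{\Lambda^{-1}}$ and $\|e\|^2\le m\sigma^2$. Before clipping, the regression with perturbation $\xi$ predicts
\begin{equation}\label{eq:pred}
\phi(z)^\top w-d^{-1}\phi(z)^\top\Lambda^{-1}w+\la v(z),\epsilon\ra+\la v(z),e+\xi\ra.
\end{equation}
The second term has absolute value at most $H\|\phi(z)\|_{\Lambda^{-1}}$, because $\Lambda\succeq I/d$.

Let $q$ be the law of the step-$h$ pair under uniformly random actions. Then $q_h^\pi\le A^Hq$ for every $\pi$. Call a set \emph{small} if its $q$-measure is at most $A^{-H}/(2n)$.

For the third term, (P2) and Hoeffding's inequality show that, at each $z$, the bound
\[
|\la v(z),\epsilon\ra|\le H\sqrt{\cL+H\iota}\,\|v(z)\|
\]
fails with probability at most $2e^{-2(\cL+H\iota)}$. By Fubini's theorem and Markov's inequality, the set of $z$ where it fails is small, except with probability $4nA^He^{-2(\cL+H\iota)}\le\delta/(2HN^H)$.

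For the fourth term, let $\mathcal G$ be the set of $\xi$ for which
\[
|\la v(z),e+\xi\ra|\le2\sigma\sqrt{H\iota}\,\|v(z)\|
\]
holds outside a small set. If $\zeta=0$, the term vanishes, so assume $\sigma>0$. Under $\xi\sim\mathcal N(-e,\sigma^2I)$, the bound fails at each $z$ with probability at most $2e^{-2H\iota}\le A^{-H}/(4n)$. Hence $\mathcal G$ has probability at least $1/2$ under this law.

The density of this law with respect to $\mathcal N(0,\sigma^2I)$ has second moment $e^{\|e\|^2/\sigma^2}\le e^m$. By the Cauchy--Schwarz inequality, $\mathcal G$ has probability at least $e^{-m}/4$ under $\mathcal N(0,\sigma^2I)$. So some $\xi^{h,i}$ lies in $\mathcal G$, except with probability
\[
\exp(-Ne^{-m}/4)\le\exp(-2H\sqrt N)\le\delta/(2HN^H).
\]
The last step uses $\log N\le\sqrt N$ and $2H/\delta\le\sqrt N$.

Let $i(h,V)$ be this index, and let $X_{h,V}$ be the union of the two small sets. Outside $X_{h,V}$, the prediction in Eq.~\eqref{eq:pred} is within $H\zeta+\gamma\chi\|\phi(z)\|_{\Lambda^{-1}}$ of $y(z)\in[0,H_h]$, and clipping preserves this. If $b_h(z)<1$, then (P1) shows that this error is at most $\tol_h(z)$. If $b_h(z)=1$, both operators return $H_h$. A union bound over $h$ and $V$ finishes the proof.
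\end{proof}

\begin{lemma}[Planning]\label{lem:plan}
In each call to \textsc{Plan}, with probability at least $1-2\delta$, every allowed strategy $\omega$ satisfies
\[
J_b(\omega,\rho)-\frac1n\sum_kJ_b(\omega^k,\rho)\le8\gamma\Phi(b)+\varepsilon_1,\qquad \varepsilon_1=5H^2\zeta+\frac{10AdH^2}n+H\sqrt{\frac{72Ad\Gamma\iota}n}.
\]
\end{lemma}

\begin{proof}
Condition on the input and the perturbations, and assume the conclusion of Lemma~\ref{lem:closure}. Fix a test with test function $g$. Let $Y_j$ be its score in episode $j$, and let $\E_j$ denote expectation given the earlier episodes. Since $0\le g\le H$ and $\tol_h\le2H$, we have $|Y_j|\le4H^2$ and $\E_jY_j^2\le16H^2\E_jg^2$. Moreover,
\begin{equation}\label{eq:mean}
\E_jY_j=\E_j\big[g\,(Q_h-\T_hV_{h+1}-\tol_h)\big]-\tfrac12\E_jg^2.
\end{equation}
Apply Lemma~\ref{lem:freedman} with $\lambda=1/(64H^2)$, and take a union bound over both signs, all $k\le n$ and all $HN^{H+1}$ tests. With probability at least $1-\delta$, in all these cases,
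\begin{equation}\label{eq:dev}
\Big|\sum_{j<k}(Y_j-\E_jY_j)\Big|\le\frac14\sum_{j<k}\E_jg^2+64H^2\cL.
\end{equation}
We will also use the following consequence of Eq.~\eqref{eq:soft}: every strategy has $J_b(\cdot,\tol)\le B$, where $B=2\gamma\Phi(b)+H^2\zeta$.

\emph{An accurate candidate survives.} Define a candidate $(Q^\circ,V^\circ)$ backward by choosing $i_h=i(h,V^\circ_{h+1})$. Outside $X_{h,V^\circ_{h+1}}$, it satisfies $|Q^\circ_h-\T_hV^\circ_{h+1}|\le\tol_h$. For each of its tests, Eq.~\eqref{eq:mean} thus gives $\E_jY_j\le H^2/n-\frac12\E_jg^2$. By Eq.~\eqref{eq:dev}, its total scores never exceed $H^2+64H^2\cL\le\Gamma$. It always survives, so Eq.~\eqref{eq:telescope} gives, for every allowed $\omega$,
\begin{equation}\label{eq:opt}
V_1^k(x_1)\ge V_1^\circ(x_1)\ge J_b(\omega,\rho)-B-H^2/n.
\end{equation}

\emph{Survivors rarely overestimate.} Let $g_{k,h}$ be the test function of $(Q^k,V^k)$ at step $h$ with index $i(h,V^k_{h+1})$. Outside $X_{h,V^k_{h+1}}$, Lemma~\ref{lem:closure} gives
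\begin{equation}\label{eq:two}
g_{k,h}\,(Q_h^k-\T_hV_{h+1}^k-\tol_h)\ge g_{k,h}^2,\qquad Q_h^k-\T_hV_{h+1}^k\le g_{k,h}+3\tol_h.
\end{equation}
On the exceptional set, the first inequality fails by at most $4H^2$ and the second by at most $H$. For this test, Eq.~\eqref{eq:mean} therefore gives $\E_jY_j\ge\frac12\E_jg_{k,h}^2-4H^2/n$. Since the candidate survives, Eq.~\eqref{eq:dev} implies
\[
\sum_{j<k}\int g_{k,h}^2\dd q_h^{\pi_j}\le4(\Gamma+4H^2+64H^2\cL)\le9\Gamma.
\]
The equality case of Eq.~\eqref{eq:telescope} and the second inequality of Eq.~\eqref{eq:two} give
\[
V_1^k(x_1)\le J_b(\omega^k,\rho)+3B+H^2/n+\sum_h\int g_{k,h}\dd q_h^{\pi_k}.
\]
Combine this with Eq.~\eqref{eq:opt}, average over $k$, and apply Lemma~\ref{lem:potential} with $G=9\Gamma$ at each step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider round $t$, and let $\bar q_h=n^{-1}\sum_kq_h^{\bar\omega^k}$. Given the output of \textsc{Plan}, the pairs in each $\cD_h^{t,t'}$ are independent draws from $\bar q_h$. Since $\chi\ge1$,
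\[
b_h^{t+1}\le\chi\sum_{t'>t}\min\big\{1,\|\phi\|_{\Lambda(\cD_h^{t,t'})^{-1}}\big\}.
\]
By Lemma~\ref{lem:leverage} and Markov's inequality, with probability at least $1-\delta$,
\[
\frac1n\sum_kJ_{b^t}(\omega^k,b^{t+1})\le\sum_h\int b_h^{t+1}\dd\bar q_h\le\varepsilon_2,\qquad \varepsilon_2=\frac{HR\chi}\delta\sqrt{\frac{2d}n}.
\]
With probability at least $1-3(R+1)\delta=0.97$, this bound holds in every round and Lemma~\ref{lem:plan} holds in every call. We work on this event. Since $\eta/(2H)=32\gamma$, Lemma~\ref{lem:progress} gives
\[
\Phi(b^{t+1})\le(1-16\gamma)\Phi(b^t)+2\varepsilon_1+\varepsilon_2.
\]
By the choice of $R$, it follows that $\Phi(b^{R+1})\le1/n+(2\varepsilon_1+\varepsilon_2)/(16\gamma)$.

Now consider the last call, with $b=b^{R+1}$ and $s=1$. Every policy $\pi$ satisfies
\[
V^\pi\le J_b(\pi,\rho)\le V^\pi+2\Phi(b).
\]
The first inequality holds because a process killed at step $h$ receives $H_h$ in place of its rewards from step $h$ onward. The second follows from Eq.~\eqref{eq:soft}. By Lemma~\ref{lem:plan}, the average error of the $n$ output policies is at most $3\Phi(b^{R+1})+\varepsilon_1$. By Markov's inequality, the returned policy has at most ten times this error with probability at least $0.9$.

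It remains to insert the parameters. We have $\cL\lesssim m$, $\Gamma\lesssim m$ and $\chi\lesssim\sqrt m+\zeta\sqrt{n/m}$. Since $n\ge Ad$ and $1\le m\le d$,
\[
\frac1n+\varepsilon_1+\varepsilon_2\lesssim\sqrt{\frac{Adm}n}+\zeta\sqrt{\frac dm}\lesssim\frac d\kappa\sqrt{\frac AK}+\kappa\zeta.
\]
The total failure probability is at most $0.13<1/3$.
\end{proof}

\section{Auxiliary Lemmas}

The first lemma is a standard form of Freedman's inequality.

\begin{lemma}[{\cite{beygelzimer}}]\label{lem:freedman}
Let $X_1,\dots,X_k$ be martingale differences with $|X_j|\le B$, and let $\E_j$ denote expectation given the past. For fixed $\lambda\in(0,1/B]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sum_jX_j\le\lambda\sum_j\E_jX_j^2+\lambda^{-1}\log(1/\delta).
\]
\end{lemma}

The second is the usual exchangeability bound for leverage scores.

\begin{lemma}\label{lem:leverage}
Let $\phi_0,\dots,\phi_n$ be independent and identically distributed in $\R^d$, and let $\Lambda=I/d+\sum_{j=1}^n\phi_j\phi_j^\top$. Then $\E\min\{1,\|\phi_0\|_{\Lambda^{-1}}\}\le\sqrt{2d/n}$.
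\end{lemma}

\begin{proof}
Let $\Lambda_+=\Lambda+\phi_0\phi_0^\top$ and $x=\|\phi_0\|_{\Lambda^{-1}}^2$. The Sherman--Morrison formula gives $\|\phi_0\|_{\Lambda_+^{-1}}^2=x/(1+x)\ge\min\{1,x\}/2$. The $n+1$ quantities $\|\phi_j\|_{\Lambda_+^{-1}}^2$ have equal expectations, and their sum is $\mathrm{tr}(\Lambda_+^{-1}(\Lambda_+-I/d))\le d$. Thus $\E\min\{1,x\}\le2d/n$, and Jensen's inequality completes the proof.
\end{proof}

\end{document}
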